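# Fast Rate Learning in Adversarial Bidding with Unknown Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a second-price auction, a bidder who does not know her values only has to estimate them. In a first-price auction she must also adapt to her competitors. Published regret bounds for this joint task are of order $\sqrt T$ or worse, unless the competition is stationary and regular. We show that fast rates need no such assumption.

Our main result is an online revelation principle. A polynomial-time proxy converts reported values into bids, so that any sequence of auctions with monotone allocations and payments behaves like a sequence of second-price auctions. Its overhead is $\tilde O(T^{1/3})$ as soon as the bidder's own expected values have a density bounded by a constant $L$. For values that are linear in a $d$-dimensional context and observed only upon winning, the minimax regret against arbitrary sequences of competing bids is then $\tilde\Theta(\min\{d^{2/3}(LT)^{1/3},\sqrt{dT}\})$, in first-price and second-price auctions alike. The exponent $1/3$ persists against adaptive competitors, and we also obtain the optimal rate for Lipschitz values. The proof rests on one observation: in a monotone auction, the variance of the regret can be absorbed by a small shift of the value.

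## 1 Introduction

An advertiser who bids in repeated auctions has two things to learn. The first is what an impression is worth, which she finds out only by winning it. The second is how much to bid for an impression of a given worth. The second question is trivial in a second-price auction. In a first-price auction, its answer depends on the other bidders.

Achddou, Cappé and Garivier (2021) showed that both things can be learnt with regret $O(T^{1/3+\epsilon})$. They assume that the highest competing bids are i.i.d., with a log-concave and locally regular distribution function. A bidder has little control over these conditions. Reserve prices create atoms, platforms change their rules, and competitors learn too. We prove that the rate $T^{1/3}$ survives all of this, provided that the impressions differ in their value to the bidder herself.

**Model.** Let $T\ge2$ and let $\mathcal B$ be a set of $K$ bids. A *monotone auction* is a pair $A=(x,p)$ of nondecreasing functions from $\mathcal B$ to $[0,1]$. Here $x(b)$ is the probability of obtaining the item and $p(b)$ is the expected payment. The utility of bid $b$ at value $v$ is $u_A(v,b)=v\,x(b)-p(b)$. Round $t$ proceeds as follows.

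1. The environment secretly chooses a monotone auction $A_t=(x_t,p_t)$. It may use the whole past.
2. A context $Z_t$ and a value $V_t\in[0,1]$ are drawn from a fixed unknown law, independently of the past and of $A_t$. The bidder sees $Z_t$ and submits a possibly random bid $B_t$.
3. She wins with probability $x_t(B_t)$, and $W_t$ is the indicator of a win. She observes $V_t$ only if $W_t=1$. Then $A_t$ is disclosed.

Write $P$ for the law of $Z_t$, $v(z)=\mathbb E[V_t\mid Z_t=z]$ and $u_t=u_{A_t}$. The regret is measured against all measurable maps $\varphi$ from contexts to bids:
$$R_T=\sup_\varphi\ \mathbb E\sum_{t=1}^T\big[u_t(v(Z_t),\varphi(Z_t))-u_t(v(Z_t),B_t)\big].$$
The environment is *oblivious* if the sequence $(A_t)$ is independent of all the other randomness. We assume this only where we say so.

A first-price auction with highest competing bid $M_t$ has $x_t(b)=\mathbf 1\{b\ge M_t\}$ and $p_t(b)=b\,x_t(b)$. Disclosing $A_t$ then means disclosing $M_t$. Second-price, generalized second-price and all-pay auctions are also monotone. In first-price and second-price auctions we allow all bids in $[0,1]$. Capping a bid at the value and rounding it up to a multiple of $1/T$ loses at most $1/T$ per round. We may therefore take $K=T+1$ at a total cost of $1$.

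**Related Works.** The setting of Achddou et al. (2021) is the first-price case with no context and i.i.d. $M_t$. Unknown values in second-price auctions were studied by Weed et al. (2016), who obtain fast rates under a margin condition, and by Flajolet and Jaillet (2017) with linear contexts. Feng et al. (2018) treat general auctions with our feedback. They allow adversarial values and prove an $O(\sqrt{T\log K})$ bound against the best constant bid. Cesa-Bianchi et al. (2024) let $V_t$ and $M_t$ be correlated, and find minimax rates between $\sqrt T$ and $T$. Wen et al. (2025) and Hu et al. (2026) obtain $\sqrt T$-type rates for linear value models under stochastic competition.

With known values, $\sqrt T$ is the worst-case rate of first-price bidding (Han et al., 2020a,b; Kumar et al., 2024; Cai et al., 2026). The closest antecedent of our proxy is the algorithm of Kumar et al. (2024). For values with a bounded density, they prove $O(\sqrt T)$ regret against adversarial bids and $O(\log T)$ regret against i.i.d. bids on a fixed grid. They also show that misreporting values to their algorithm gains at most $O(\sqrt T)$. We need to bound what misreporting *loses*, at a precision well below $\sqrt T$.

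Several of our tools are borrowed.

- The revelation principle and the payment identity are those of Myerson (1981).
- Satisfying many constraints through a weighted minimax problem goes back to Blackwell (1956); see Lee et al. (2022).
- Our weights combine second-order updates (Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015) with sleeping experts (Freund et al., 1997).
- Serving all values at once is analogous to forecasting for an unknown agent (Kleinberg et al., 2023). There, Hu and Wu (2024) also offset errors by the distance to a decision threshold.

A related $T^{1/3}$ rate holds in online isotonic regression (Kotłowski et al., 2016).

**Contributions.** Section 2 gives lower bounds and the inequality behind our results. Section 3 proves the online revelation principle, which holds for every sequence of auctions. Section 4 combines it with value estimation. Under the density condition, an optimistic, rarely updated estimator with cumulative squared error $D$ on won auctions yields regret $\tilde O((LT)^{1/3}(1+D)^{2/3})$. We deduce tight rates for linear and Lipschitz values, and we recover the theorem of Achddou et al. with $T^\epsilon$ replaced by a power of $\log T$. Since the environment may be adaptive, the rate $T^{1/3}$ also holds for every bidder in a market of learners with independent contexts and values. The proofs are in the appendix.

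## 2 Properties of Monotone Auctions

Two obstacles separate us from fast rates. First, two distant bids can be almost equally good for a given value. This forces regret $\sqrt T$ even when the value is known (Han et al., 2020a). Second, the usual analysis of optimism charges the full estimation error for every win, and these errors add up to $\sqrt T$.

Either of the following assumptions will remove both obstacles. In each of them, $L\ge1$.

**Assumption 1.** The random variable $v(Z_t)$ has a density bounded by $L$.

**Assumption 2.** Each $A_t$ is drawn from a fixed law, independently of the past. Moreover, $U(s)=\max_{b\in\mathcal B}\mathbb E\,u_t(s,b)$ satisfies, for all $\lambda>0$,
$$\mathbb E\big[U(v(Z_t)+\lambda)+U(v(Z_t)-\lambda)-2U(v(Z_t))\big]\le L\lambda^2+2/T .$$

Assumption 1 is our main case, and it does not restrict the auctions. Assumption 2 follows from the hypotheses of Achddou et al. (see Appendix A). The next theorem gives the rates to aim for.

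**Theorem 1.** *Let $L\ge8$. Every strategy satisfies each of the following bounds on some oblivious instance that obeys Assumption 1.*

*(a) For values $v(z)=\langle\vartheta,z\rangle$ with $z\in\mathbb R^d$, $\|z\|_2\le1$, $\|\vartheta\|_2\le\sqrt d$ and $T\ge64d$,*
$$R_T\ge\tfrac1{240}\min\big\{d^{2/3}(LT)^{1/3},\sqrt{dT}\big\}.$$
*This holds in first-price auctions and in second-price auctions.*

*(b) For values that are 1-Lipschitz on $([0,1]^m,\|\cdot\|_\infty)$, in second-price auctions,*
$$R_T\ge\tfrac1{2048}\,T^{(m+1)/(m+3)}.$$

We now describe how an auction looks through a proxy. Let $\mathcal S$ be the set of multiples of $1/T$ in $[-1,2]$, and let $\mathcal G=\mathcal S\cap[0,1]$. A *schedule* is a nondecreasing map $\beta:\mathcal S\to\mathcal B$ from reports to bids. Given a schedule and an auction $(x,p)$, define
$$a(s)=x(\beta(s)),\qquad \pi(\theta)=a(\theta)-a(\theta-1/T)\quad\text{for }\theta\in\mathcal S\setminus\{-1\}.$$
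The function $a$ is nondecreasing, so we can read it as the distribution function of a *virtual price*. Report $r$ wins with the probability that this price is at most $r$.

Let $\mathcal S(v,r)=\mathcal S\cap(\min\{v,r\},\max\{v,r\}]$, and set
$$\rho(v,r)=\sum_{\theta\in\mathcal S(v,r)}|\theta-v|\,\pi(\theta),\qquad n(v,h)=a(v+h)-a(v-h).$$
Thus $\rho(v,r)$ is the loss from bidding $r$ instead of $v$ in a second-price auction against the virtual price. The quantity $n(v,h)$ is the probability of a *near-tie*, meaning that the virtual price falls within $h$ of $v$.

The first lemma is a discrete form of Myerson's payment identity.

**Lemma 2.** *For every monotone auction $A$, the map $\beta_A(s)=\min\operatorname{argmax}_b u_A(s,b)$ is a schedule. Under this schedule, for all $s,r\in\mathcal S$,*
$$u_A(s,\beta_A(s))-u_A(s,\beta_A(r))\le\sum_{\theta\in\mathcal S(s,r)}\big(|\theta-s|+1/T\big)\,\pi(\theta).$$

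A *test* is a tuple $\xi=(v,r,h,b)\in\Xi=\mathcal G\times\mathcal S\times(\mathcal G\setminus\{0\})\times\mathcal B$. It compares report $r$ with the fixed bid $b$, for value $v$ and at resolution $h$. With $\Delta x=x(b)-x(\beta(r))$ and $\Delta p=p(b)-p(\beta(r))$, put
$$g=v\,\Delta x-\Delta p,\qquad C=\rho(v,r)+h\,n(v,h),$$
$$\ell_\xi(\beta,A)=g+\frac h3\big(|\Delta x|+|\Delta p|\big)-4C .$$
Here $g$ is the instantaneous regret, and $|\Delta x|+|\Delta p|$ bounds its square.

**Lemma 3.** *For every monotone auction $A$ and every test $\xi$, we have $\ell_\xi(\beta_A,A)\le0$.*

This is the key inequality. By monotonicity, $\Delta x$ and $\Delta p$ have the same sign. Adding their absolute values to $g$ therefore amounts to moving the value by at most $h$. By Lemma 2, such a move matters little except in a near-tie.

The added term is exactly what a multiplicative update needs.

**Lemma 4.** *Let $\eta_\xi=h/100$. For every schedule, monotone auction and test,*
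$$\exp\big(\eta_\xi(g-5C)\big)\le1+\eta_\xi\,\ell_\xi(\beta,A).$$

## 3 Reported Values

The proxy below sees only the past auctions. It needs neither the values, nor their distribution, nor $L$. For a probability distribution $\sigma$ over schedules, all the quantities of Section 2 are averaged over $\beta\sim\sigma$.

**Algorithm 1 (Proxy).** Set $w_1(\xi)=1$ for every test. At round $t$:

1. Choose a distribution $\sigma_t$ over schedules such that
$$\sum_{\xi\in\Xi}w_t(\xi)\,\eta_\xi\,\ell_\xi(\sigma_t,A)\le0\quad\text{for every monotone auction }A.\tag{1}$$
2. On receiving a report $r$, draw $\beta_t\sim\sigma_t$ and bid $\beta_t(r)$.
3. After seeing $A_t$, set $w_{t+1}(\xi)=1+w_t(\xi)\big(1+\eta_\xi\,\ell_\xi(\sigma_t,A_t)\big)$.

**Lemma 5.** *A distribution satisfying (1) exists. It can be found by solving a linear program with $O(KT)$ variables and constraints.*

We write $a_t,\pi_t,\rho_t,n_t$ for the quantities attached to $(\sigma_t,A_t)$. We also write $\bar u_t(v,r)=\mathbb E_{\beta\sim\sigma_t}u_t(v,\beta(r))$ for the utility of report $r$, and $\Lambda=\log(3K(T+1)^4)$.

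**Theorem 6 (Online revelation principle).** *For every sequence of monotone auctions, every interval $I$ of rounds and every $(v,r,h,b)\in\Xi$,*
$$\sum_{t\in I}\big[u_t(v,b)-\bar u_t(v,r)\big]\le5\sum_{t\in I}\rho_t(v,r)+5h\sum_{t\in I}n_t(v,h)+\frac{100\Lambda}h .$$

The first term on the right is a second-price regret, and it vanishes for a truthful report. The other two terms are the cost of the auction format. For one particular $v$, this cost may be of order $\sqrt T$. But a virtual price cannot be close to all values at once: the average of $n_t(v,h)$ over $v\in\mathcal G$ is at most $2h$. For a typical value the cost is thus $O(h^2T+\Lambda/h)$, which is $\tilde O(T^{1/3})$ for the best $h$.

We now let the reports be learnt. A *reporting rule with $J$ pieces* is a sequence of maps $r_t$ from contexts to $\mathcal G$ with two properties:

- each $r_t$ is determined by the past;
- for every $z$, the sequence $r_1(z),\dots,r_T(z)$ changes at most $J-1$ times.

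The times of change may depend on $z$. At round $t$, the bidder sends $r_t(Z_t)$ to the proxy. Let $\bar v(z)$ be $v(z)$ rounded down to $\mathcal G$, and define
$$R_T^{\rm sp}=\mathbb E\sum_{t=1}^T\rho_t(\bar v(Z_t),r_t(Z_t)),\qquad N(h)=\mathbb E\sum_{t=1}^Tn_t(\bar v(Z_t),h).$$
So $R_T^{\rm sp}$ is the regret of the rule in second-price auctions against the virtual prices, and $N(h)$ is the expected number of near-ties.

**Theorem 7.** *For every reporting rule with $J$ pieces and every $h\in\mathcal G\setminus\{0\}$,*
$$R_T\le5R_T^{\rm sp}+5hN(h)+\frac{100J\Lambda}h+1 .$$

The assumptions are used only to count near-ties.

**Lemma 8.** *We always have $N(h)\le T$. Under Assumption 1, $hN(h)\le2Lh^2T$. Under Assumption 2, $hN(h)\le441Lh^2T+200\Lambda/h+4$.*

## 4 Unknown Values

It remains to solve a second-price problem. Let $e_t=r_t(Z_t)-\bar v(Z_t)$ be the error of the report. Call a rule *optimistic* if $\sum_t\mathbb P(e_t<0)\le1$. Define its squared error on won auctions by
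$$D(h)=\mathbb E\sum_{t=1}^Te_t^2\,\mathbf 1\{e_t>h\}\,W_t,\qquad D=D(0).$$
All constants hidden in $O(\cdot)$ below are universal.

**Theorem 9.** *Run the proxy with an optimistic rule with $J$ pieces. In every environment, $R_T=O(\sqrt{T(D+J\Lambda)})$. Under Assumption 1 or Assumption 2, for every $h\in\mathcal G\setminus\{0\}$,*
$$R_T=O\Big(Lh^2T+\frac{D(h)+J\Lambda}h\Big),$$
*and in particular*
$$R_T=O\big((LT)^{1/3}(D+J\Lambda)^{2/3}\big).$$

Any confidence intervals give such a rule, with $J=O(\log T)$. Let $\mathcal I_t(z)\subseteq[0,1]$ be nonempty closed intervals determined by the past. Suppose that, with probability at least $1-1/T$, they contain $v(z)$ for all $t$ and $z$.

**Algorithm 2 (Lazy reports).** For each context $z$, keep a stored interval, initially $[0,1]$. At round $t$, replace it by $\mathcal I_t(z)$ if its length exceeds $1/T$ and is at least $2|\mathcal I_t(z)|$. Report the upper end of the stored interval, rounded up to $\mathcal G$.

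This computation only needs to be carried out at $z=Z_t$, by replaying the past intervals. From now on we take $K\le T+1$, so that $\Lambda=O(\log T)$.

**Corollary 10.** *Under Assumption 1 or Assumption 2, Algorithms 1 and 2 with suitable intervals achieve the following bounds.*

*(a) Without contexts, $R_T=O((LT)^{1/3}\log^{4/3}T)$.*

*(b) If $v$ is 1-Lipschitz on $([0,1]^m,\|\cdot\|_\infty)$, then $R_T=O((L+\log^2T)\,T^{(m+1)/(m+3)})$.*

*(c) If $v$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions, with eluder dimension $d_E\ge1$ at scale $1/T$, then*
$$R_T=O\big((LT)^{1/3}(d_E\log(|\mathcal F|T)\log T)^{2/3}\big).$$

Part (a) sharpens the $T^{1/3+\epsilon}$ bound of Achddou et al. and extends it to all monotone formats. By Theorem 1(b), the exponent in part (b) is optimal over monotone auctions.

For linear values, confidence ellipsoids would lose a factor $d$ in $D$. We avoid this loss with the layering device of Auer (2002) and Chu et al. (2011).

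**Algorithm 3 (Layered reports).** Fix $\gamma\ge1$ and let $J_0=\lceil\log_2T\rceil$. Maintain disjoint sets of rounds $\Psi_1,\dots,\Psi_{J_0}$, initially empty, and let
$$\Sigma_{j,t}=\frac1d\,\mathrm{Id}+\sum_{s\in\Psi_j,\,s<t}Z_sZ_s^\top,\qquad \hat\vartheta_{j,t}=\Sigma_{j,t}^{-1}\sum_{s\in\Psi_j,\,s<t}V_sZ_s .$$
The *depth* $k_t(z)$ is the largest $k\in\{0,\dots,J_0\}$ such that $\|z\|_{\Sigma_{j,t}^{-1}}\le2^{-j}$ for all $1\le j\le k$. Let $\tau_k(z)$ be the first round at which the depth of $z$ is at least $k$.

- At depth $0$, report $1$.
- At depth $k\ge1$, report $\langle\hat\vartheta_{k,\tau_k(z)},z\rangle+\gamma2^{-k}$, clipped to $[0,1]$ and rounded up to $\mathcal G$.
- If round $t$ is won and $k_t(Z_t)=k<J_0$, add $t$ to $\Psi_{k+1}$.

**Theorem 11.** *Let $v(z)=\langle\vartheta,z\rangle$ with $\|z\|_2\le1$ and $\|\vartheta\|_2\le\sqrt d$, and let Assumption 1 or Assumption 2 hold. In an oblivious environment, Algorithms 1 and 3 with $\gamma=1+\sqrt{2\log T}$ satisfy*
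$$R_T=O\Big(\min\big\{d^{2/3}(LT)^{1/3}\log^2T,\ \sqrt{dT\log^3T}\big\}\Big).$$
*In an adaptive environment, with $\gamma=1+2\sqrt{d\log(1+T)}$, the same bound holds with $d^2$ in place of $d$. The square-root bounds need neither assumption.*

With Theorem 1(a), this determines the oblivious minimax regret under Assumption 1, up to logarithms, for $L\ge8$ and $T\ge64d$. The lower bound uses a single known competing bid. So, when linear values must be learnt, neither the first-price rule nor unknown and changing competition worsens the rate.

Finally, the competing bid need not always be disclosed. It suffices that a fixed share of the impressions is of no interest to the bidder.

**Proposition 12.** *Consider first-price auctions in which $M_t$ is disclosed only when the bidder loses. Suppose that $v=0$ on a known set $\mathcal Z_0$ with $P(\mathcal Z_0)=\alpha>0$, and that $P(z\notin\mathcal Z_0,\ v(z)\in I)\le L|I|$ for every interval $I$. Then the bounds of Theorem 9 can be achieved with $\Lambda/\alpha$ in place of $\Lambda$.*

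Two questions remain open: the rate under this censored feedback when $\alpha=0$, and the exact dependence on $d$ in adaptive environments. We have also not optimized the logarithmic factors or the running time.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- J. Achddou, O. Cappé, A. Garivier (2021). Fast rate learning in stochastic first price bidding. *ACML*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng (2026). Is online linear optimization sufficient for strategic robustness? arXiv:2602.12253.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi (2024). The role of transparency in repeated first-price auctions with unknown valuations. *STOC*.
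- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- W. Chu, L. Li, L. Reyzin, R. Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Z. Feng, C. Podimata, V. Syrgkanis (2018). Learning to bid without knowing your value. *EC*.
- A. Flajolet, P. Jaillet (2017). Real-time bidding with side information. *NeurIPS*.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
- Y. Han, Z. Zhou, T. Weissman (2020a). Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
- Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman (2020b). Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.
- L. Hu, Y. Wu (2024). Predict to minimize swap regret for all payoff-bounded tasks. *FOCS*.
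- Z. Hu, Y. Wen, Y. Yao, J. Zhang, Z. Zhou (2026). Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.
- R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng (2023). U-calibration: forecasting for an unknown agent. *COLT*.
- W. Koolen, T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- W. Kotłowski, W. Koolen, A. Malek (2016). Online isotonic regression. *COLT*.
- R. Kumar, J. Schneider, B. Sivan (2024). Strategically-robust learning algorithms for bidding in first-price auctions. *EC*; arXiv:2402.07363.
- D. Lee, G. Noarov, M. Pai, A. Roth (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.
- R. Myerson (1981). Optimal auction design. *Math. Oper. Res.*
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
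- J. Weed, V. Perchet, P. Rigollet (2016). Online learning in repeated auctions. *COLT*.
- Y. Wen, Y. Han, Z. Zhou (2025). Joint value estimation and bidding in repeated first-price auctions. arXiv preprint.

# Supplementary Material

**Outline.** Appendix A proves the lemmas of Section 2, and Appendix B proves Theorem 1. Appendices C and D cover Sections 3 and 4.

## A Properties of Monotone Auctions

**Proof of Lemma 2.** Write $\beta=\beta_A$ and $u=u_A$. Suppose that $s<s'$ and $\beta(s')<\beta(s)$. Since $\beta(s)$ is the smallest maximizer, $u(s,\beta(s))-u(s,\beta(s'))>0$. Adding $(s'-s)(x(\beta(s))-x(\beta(s')))\ge0$ gives $u(s',\beta(s))>u(s',\beta(s'))$, a contradiction. So $\beta$ is a schedule.

Let $\theta^-=\theta-1/T$. Optimality at $\theta^-$ and at $\theta$ gives
$$\theta^-\pi(\theta)\le p(\beta(\theta))-p(\beta(\theta^-))\le\theta\,\pi(\theta).$$
Hence $|u(s,\beta(\theta))-u(s,\beta(\theta^-))|\le(|\theta-s|+1/T)\,\pi(\theta)$. Summing over $\theta\in\mathcal S(s,r)$ proves the lemma. ∎

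**Proof of Lemma 3.** Keep the same notation and let $c=h/3$.

If $b\ge\beta(r)$, then $\Delta x,\Delta p\ge0$. Since $v+h\le2$, we have $(1-c)(v+h)\ge v+c$. Therefore
$$g+c(|\Delta x|+|\Delta p|)=(v+c)\Delta x-(1-c)\Delta p\le(1-c)\big[(v+h)\Delta x-\Delta p\big].$$
If $b<\beta(r)$, then $\Delta x,\Delta p\le0$. Since $v-h\le1$, we have $(1+c)(v-h)\le v-c$. Therefore
$$g+c(|\Delta x|+|\Delta p|)=(v-c)\Delta x-(1+c)\Delta p\le(1+c)\big[(v-h)\Delta x-\Delta p\big].$$

In both cases the bracket equals $u(s,b)-u(s,\beta(r))$ for some $s\in\{v-h,v+h\}\subset\mathcal S$. It is at most the nonnegative number $u(s,\beta(s))-u(s,\beta(r))$. By Lemma 2,
$$g+c(|\Delta x|+|\Delta p|)\le\frac43\sum_{\theta\in\mathcal S(s,r)}\big(|\theta-s|+1/T\big)\pi(\theta).$$

Take $\theta\in\mathcal S(s,r)$, and recall that $1/T\le h$. There are three cases.

- If $v-h<\theta\le v+h$, then $|\theta-s|+1/T\le3h$.
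- If $\theta>v+h$, then $\theta>s$, so $v<\theta\le r$.
- If $\theta\le v-h$, then $\theta\le s$, so $r<\theta\le v$.

In the last two cases, $\theta\in\mathcal S(v,r)$ and $|\theta-s|+1/T\le|\theta-v|+2h\le3|\theta-v|$. The sum is thus at most $3h\,n(v,h)+3\rho(v,r)=3C$. ∎

**Proof of Lemma 4.** The numbers $v\Delta x$ and $\Delta p$ lie in $[-1,1]$ and have the same sign. So $|g|\le1$ and $g^2\le|\Delta x|+|\Delta p|$. Each $\pi(\theta)$ has a coefficient of at most $2$ in $C$, and $\sum_\theta\pi(\theta)\le1$. So $0\le C\le2$.

Let $y=g-5C$. Then $y\le1$ and
$$\eta_\xi y^2\le\frac h{100}(2g^2+50C^2)\le\frac h3(|\Delta x|+|\Delta p|)+C.$$
It follows that $y+\eta_\xi y^2\le\ell_\xi$. We conclude with the inequality $e^q\le1+q+q^2$, valid for $q\le1$. ∎

**The hypotheses of Achddou et al. imply Assumption 2.** Let $F$ and $f$ be the distribution function and density of $M_t$. Let $U_0(s)=\max_{b\in[0,1]}(s-b)F(b)$, with maximizer $b^*(s)$. Since $U_0(v\pm\lambda)\le U_0(v)\pm\lambda F(b^*(v\pm\lambda))$,
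$$U_0(v+\lambda)+U_0(v-\lambda)-2U_0(v)\le\lambda\big[F(b^*(v+\lambda))-F(b^*(v-\lambda))\big].$$
They assume that $F$ is log-concave. Then $b+F(b)/f(b)$ increases with slope at least one, so $b^*$ is 1-Lipschitz. They also assume that $f\le C_f$ within distance $\Delta$ of $b^*(v)$. The right-hand side is therefore at most $\max\{2C_f,1/\Delta\}\lambda^2$. Finally, the bid grid gives $U\le U_0$ and $U(v)\ge U_0(v)-1/T$.

## B Lower Bounds

Consider second-price auctions with deterministic competing bids $M_t$, or first-price auctions with a constant one. In both cases the best policy earns $(v(Z_t)-M_t)_+$ at each round, while a win earns at most $v(Z_t)-M_t$. Every round thus contributes nonnegative regret. We take Bernoulli values and use Assouad's method.

**Lemma 13.** *Fix $P$, disjoint sets of contexts $\mathcal C_1,\dots,\mathcal C_N$, and value functions $v_\omega$ for $\omega\in\{\pm1\}^N$. Suppose that, on the support of $P$, these functions take values in $[1/8,3/4]$, and that flipping $\omega_i$ changes $v_\omega$ only on $\mathcal C_i$ and by at most $\delta$. Suppose also that for each $i$ there are a time $t_i$ and sets $\mathcal H_{i,t}\subseteq\mathcal C_i$ such that:*

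- *if $\omega_i=-1$, then $v_\omega\le M_t-\delta/4$ on $\mathcal C_i$ for all $t\le t_i$;*
- *if $\omega_i=+1$, then $v_\omega\ge M_t+\delta/4$ on $\mathcal H_{i,t}$ for all $t\le t_i$;*
- *$\sum_{t\le t_i}P(\mathcal H_{i,t})=\nu$, where $\nu\delta^2\le1/5$.*

*Then every strategy has regret at least $N\delta\nu/32$ for some $\omega$.*

**Proof.** Fix $i$ and the other coordinates of $\omega$. Write $\mathbb E_\pm$ for the two remaining instances. Let $R_\pm$ be their regret over the rounds $t\le t_i$ with $Z_t\in\mathcal C_i$, and let $X$ count the wins in these rounds.

If $\mathbb E_-X\ge\nu/4$, then $R_-\ge\delta\nu/16$.

Suppose instead that $\mathbb E_-X<\nu/4$. Each such win contributes at most $\delta^2/(7/64)\le10\delta^2$ to the Kullback–Leibler divergence between the laws of the history up to $t_i$. The other rounds contribute nothing. By Pinsker's inequality, the total variation distance is at most $\sqrt{10\delta^2\nu/8}\le1/2$.

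The conditional probability of $\{Z_t\in\mathcal H_{i,t},W_t=1\}$ given the past lies in $[0,P(\mathcal H_{i,t})]$. It is the same function of the past in both instances. Hence
$$\mathbb E_+\sum_{t\le t_i}\mathbf 1\{Z_t\in\mathcal H_{i,t}\}W_t\le\mathbb E_-X+\nu/2\le3\nu/4 .$$
At least $\nu/4$ profitable rounds are missed in expectation, so $R_+\ge\delta\nu/16$.

In both cases $(R_-+R_+)/2\ge\delta\nu/32$. Average over $\omega$ and sum over $i$. ∎

**Proof of Theorem 1(a).** Replacing $L$ by $\min\{L,\sqrt{T/d}\}\ge8$, we may assume that $T\ge dL^2$. Let
$$M_t=\frac12,\qquad \delta=\Big(\frac{16d}{5LT}\Big)^{1/3}\le\frac2L,\qquad \vartheta_i=\frac{1+\omega_i\delta}2 .$$
The context is $Y$ times a uniformly chosen basis vector, where $Y$ is uniform on $[1-4/L,1]$. The values lie in $[1/8,3/4]$, and their density is at most $L/(2-2\delta)\le L$.

Let $\mathcal C_i$ be the part of the support on the $i$-th axis, $t_i=T$, and $\mathcal H_{i,t}=\mathcal C_i\cap\{Y\ge1-\delta/4\}$. If $\omega_i=-1$, the value on $\mathcal C_i$ is at most $(1-\delta)/2$. If $\omega_i=+1$, the value on $\mathcal H_{i,t}$ is at least $(1-\delta/4)(1+\delta)/2\ge1/2+\delta/4$.

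Here $\nu=TL\delta/(16d)$, so $\nu\delta^2=1/5$. Lemma 13 gives regret at least $d/(160\delta)\ge d^{2/3}(LT)^{1/3}/240$. ∎

**Proof of Theorem 1(b).** Let $q=\lceil T^{1/(m+3)}\rceil$ and $\delta=1/(4q)$. From each point $c\in\{0,1/q,\dots,(q-1)/q\}^m$, draw a segment $\mathcal C_c$ of length $1/(2q)$ in the first coordinate direction. Let $P$ be uniform on these segments, and set
$$v_\omega(z)=\frac14+\frac{z_1}2+\delta\,\mathbf 1\{\omega_c=+1\}\qquad\text{for }z\in\mathcal C_c .$$
Distinct segments are at distance at least $2\delta$. So $v_\omega$ is 1-Lipschitz, and it extends to a 1-Lipschitz function from the cube to $[0,1]$.

On a segment with $c_1=k/q$, the value is uniform on one half of $[\frac14+2k\delta,\frac14+(2k+2)\delta]$. These segments have total mass $1/q$. The density of the value is thus at most $1/(q\delta)=4$.

Use $q$ phases of $\lfloor T/q\rfloor$ rounds, in the order $k=q-1,\dots,0$, with $M_t=\frac14+(2k+\frac54)\delta$ in phase $k$. Set $M_t=1$ afterwards. For $c_1=k/q$, let $t_c$ be the end of phase $k$. Let $\mathcal H_{c,t}$ be the upper half of $\mathcal C_c$ during phase $k$, and empty before it.

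The hypotheses of Lemma 13 hold with $N=q^m$ and $\nu=\lfloor T/q\rfloor/(2q^m)$, since $\nu\delta^2\le T/(32q^{m+3})\le1/5$. The regret is at least
$$\frac{\lfloor T/q\rfloor}{256\,q}\ge\frac T{512\,q^2}\ge\frac{T^{(m+1)/(m+3)}}{2048}.\qquad∎$$

## C Reported Values

**Proof of Lemma 5.** By Lemma 4, every factor $1+\eta_\xi\ell_\xi$ is positive, so every weight is at least $1$. For a fixed schedule and a monotone auction,
$$|\Delta x|+|\Delta p|=\operatorname{sign}(b-\beta(r))\,(\Delta x+\Delta p).$$
Hence $\ell_\xi(\beta,A)$ is linear in $A$, and the left side of (1) is bilinear in $(\sigma_t,A)$. Both variables range over compact convex sets. By Lemma 3, for each $A$ the schedule $\beta_A$ makes this expression nonpositive. The minimax theorem then provides one $\sigma_t$ that works for all $A$.

Each $\ell_\xi(\beta,A)$ is a sum of terms that depend on a single coordinate $\beta(s)$. So only the marginals of $\sigma_t$ matter. A family of laws on $\mathcal B$ consists of the marginals of a random schedule exactly when it is stochastically nondecreasing in $s$, by the quantile coupling. This takes $O(KT)$ linear constraints.

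Finally, every monotone auction is a nonnegative combination of the $2K$ pairs $(\mathbf 1\{\cdot\ge b\},0)$ and $(0,\mathbf 1\{\cdot\ge b\})$. It suffices to impose (1) for these pairs. ∎

**Proof of Theorem 6.** By (1), the total weight increases by at most $|\Xi|$ in each round. It therefore never exceeds $(T+1)|\Xi|\le e^\Lambda$.

Let $I=[t_0,t_1]$, and let $g_t,C_t$ be the averages of $g,C$ under $(\sigma_t,A_t)$. Since $w_{t_0}(\xi)\ge1$, Lemma 4 and Jensen's inequality give
$$e^\Lambda\ge w_{t_1+1}(\xi)\ge\prod_{t\in I}\big(1+\eta_\xi\ell_\xi(\sigma_t,A_t)\big)\ge\exp\Big(\frac h{100}\sum_{t\in I}(g_t-5C_t)\Big).$$
Taking logarithms proves the theorem. ∎

**Proof of Theorem 7.** Fix a policy $\varphi$. For a context $z$, with $\bar v=\bar v(z)$, let
$$f_t(z)=u_t(\bar v,\varphi(z))-\bar u_t(\bar v,r_t(z))-5\rho_t(\bar v,r_t(z))-5h\,n_t(\bar v,h).$$
Split the rounds into at most $J$ intervals on which $r_t(z)$ is constant. Theorem 6 holds on every path and for every interval, so
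$$\sum_{t=1}^Tf_t(z)\le\frac{100J\Lambda}h\qquad\text{for every }z.\tag{2}$$
The function $f_t$ is determined by the past and by $A_t$, and $Z_t$ is independent of both. Hence $\mathbb Ef_t(Z_t)=\mathbb E\int f_t\,dP$, and (2) gives $\mathbb E\sum_tf_t(Z_t)\le100J\Lambda/h$. Replacing $\bar v$ by $v$ changes the difference of utilities by at most $1/T$ per round. ∎

**Proof of Lemma 8.** The first claim holds because $n_t\le1$.

Under Assumption 1, take $\theta\in\mathcal S$. Since $\theta\pm h$ are multiples of $1/T$,
$$P\big(\bar v(z)-h<\theta\le\bar v(z)+h\big)=P\big(\theta-h\le v(z)<\theta+h\big)\le2Lh .$$
The context $Z_t$ is independent of $\pi_t$, whose total mass is at most $1$. So $N(h)\le2LhT$.

Under Assumption 2, fix $v\in\mathcal G$ and let $N_v=\mathbb E\sum_tn_t(v,h)$. We have $\rho_t(v,v\pm h)\le h\,n_t(v,h)$. Apply Theorem 6 with a bid that attains $U(v)$:
$$\mathbb E\sum_t\bar u_t(v,v\pm h)\ge TU(v)-10hN_v-100\Lambda/h .$$
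Since $\sigma_t$ is independent of $A_t$, we also have
$$\mathbb E\sum_t\big[\bar u_t(v,v\pm h)\pm\lambda\,a_t(v\pm h)\big]=\mathbb E\sum_t\bar u_t(v\pm\lambda,v\pm h)\le TU(v\pm\lambda).$$
Subtract the first inequality from the second, and add the results for the two signs:
$$\lambda N_v\le T\big[U(v+\lambda)+U(v-\lambda)-2U(v)\big]+20hN_v+200\Lambda/h .$$
Take $\lambda=21h$ and $v=\bar v(z)$, and integrate over $z$. The function $U$ is nondecreasing and 1-Lipschitz, so rounding the value down adds at most $2/T$ to the bracket. This gives $hN(h)\le441Lh^2T+4+200\Lambda/h$. ∎

## D Unknown Values

**Proof of Theorem 9.** Write $\bar v=\bar v(Z_t)$ and $r=r_t(Z_t)$. There are three cases.

- If $e_t<0$, then $\rho_t(\bar v,r)\le1$.
- If $0\le e_t\le h$, then $\rho_t(\bar v,r)\le h\,n_t(\bar v,h)$.
- If $e_t>h$, then $\rho_t(\bar v,r)\le e_t\,a_t(r)\le e_t^2\,a_t(r)/h$.

Moreover, $a_t(r)$ is the conditional expectation of $W_t$ given the past, $A_t$ and $Z_t$. Thus $R_T^{\rm sp}\le1+hN(h)+D(h)/h$. Theorem 7 yields
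$$R_T\le10hN(h)+\frac{5D(h)+100J\Lambda}h+6 .$$
Lemma 8 now gives the bound for each $h$.

For the other two bounds, let $Q=D+J\Lambda\ge1$. Take $h=\sqrt{Q/T}$ or $h=(Q/(LT))^{1/3}$, rounded up to $\mathcal G$. If the chosen number lies outside $[1/T,1]$, the claim follows from $R_T\le T$. ∎

**Proof of Corollary 10.** Each replacement in Algorithm 2 at least halves the stored length, so $J\le1+\lceil\log_2T\rceil$.

Let $\delta_t=|\mathcal I_t(Z_t)|$. The stored length at $Z_t$ is at most $\max\{2\delta_t,1/T\}$. On the event that all intervals are valid, we therefore have $0\le e_t\le2\delta_t+3/T$. So the rule is optimistic. On the same event, $e_t>6/T$ implies $e_t\le4\delta_t$. Hence
$$D(h)\le16\,\mathbb E\sum_t\delta_t^2\,\mathbf 1\{\delta_t>h/4\}\,W_t+37.\tag{3}$$

(a) After $k\ge1$ wins, use the empirical mean plus or minus $\sqrt{2\log T/k}$, intersected with $[0,1]$. Before the first win, use $[0,1]$. By Hoeffding's inequality, the interval fails with probability at most $2T^{-4}$ for each $k$. Then (3) gives $D=O(\log^2T)$, and Theorem 9 applies.

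(b) Let $q=\lfloor T^{1/(m+3)}\rfloor$. If $q<16$, the claim follows from $R_T\le T$. Otherwise, divide the cube into $q^m\le T$ cells of side $1/q$. In a cell with $k\ge1$ wins, use the empirical mean plus or minus $\sqrt{2\log T/k}+1/q$, intersected with $[0,1]$. In a cell with no win, use $[0,1]$.

The noises $V_t-v(Z_t)$ at the successive wins in a cell are martingale differences, each with a range of length one. By the Azuma–Hoeffding inequality and a union bound, all intervals are valid with probability at least $1-2T^{-2}$.

Let $h$ be $16/q$ rounded up to $\mathcal G$. For $k\ge1$, the condition $\delta_t>h/4$ implies $\delta_t^2\le32\log T/k$. So (3) gives $D(h)=O(q^m\log^2T)$. Theorem 9 then gives $R_T=O(LT/q^2+q^{m+1}\log^2T)$.

(c) Apply the least-squares confidence sets of Russo and Van Roy (2013, Propositions 2 and 3) to the won rounds. With a squared radius $\kappa=O(\log(|\mathcal F|T))$, these sets contain $v$ at all times with probability at least $1-1/T$. For each $\varepsilon\ge1/T$, the induced interval is longer than $\varepsilon$ in at most $(4\kappa/\varepsilon^2+1)d_E$ won rounds. Summing over dyadic $\varepsilon$ in (3) gives $D=O(d_E\log(|\mathcal F|T)\log T)$. ∎

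**Proof of Theorem 11.** The depth of a context never decreases, and its report changes only with its depth. So the rule has $J_0+1$ pieces.

*Size of the layers.* The trace of $d\,\Sigma_{j,t}$ is at most $d(1+T)$, so $\det(d\,\Sigma_{j,t})\le(1+T)^d$. Each round added to $\Psi_j$ multiplies this determinant by more than $1+4^{-j}$. Therefore
$$|\Psi_j|\le2\cdot4^j\,d\log(1+T).\tag{4}$$

*Validity of the reports.* We claim that for each $t$ and $j$, with probability at least $1-2T^{-4}$,
$$|\langle\hat\vartheta_{j,\tau}-\vartheta,Z_t\rangle|\le\gamma\,\|Z_t\|_{\Sigma_{j,\tau}^{-1}}\qquad\text{whenever }\tau=\tau_j(Z_t)\le T.\tag{5}$$

Consider first an oblivious environment. The distributions $\sigma_s$ depend only on the auctions. Condition on all auctions, contexts, drawn schedules $\beta_s$ and the uniform coins that decide the wins. The values $V_s$ are then independent, with means $v(Z_s)$.

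A round joins $\Psi_j$ exactly when its context has depth $j-1$ and its report wins. The first condition depends only on which earlier rounds belong to $\Psi_1,\dots,\Psi_j$. The report uses only values from $\Psi_{j-1}$, and none if $j=1$. By induction on time, the whole set $\Psi_j$ is determined by the sets $\Psi_1,\dots,\Psi_{j-1}$ and their values. The same is true of $\tau_j(Z_t)$.

Now reveal the values one layer at a time. The layers are disjoint, so the values in $\Psi_j$ are still independent, with means $v(Z_s)$, once the lower layers are revealed. With $\Sigma=\Sigma_{j,\tau}$ and $z=Z_t$,
$$\langle\hat\vartheta_{j,\tau}-\vartheta,z\rangle=\sum_{s\in\Psi_j,\,s<\tau}(z^\top\Sigma^{-1}Z_s)\,(V_s-v(Z_s))-\frac1d\,z^\top\Sigma^{-1}\vartheta .$$
The squares of the coefficients in the sum add up to at most $\|z\|_{\Sigma^{-1}}^2$. The last term is at most $\|z\|_{\Sigma^{-1}}$ in absolute value, because $\|\vartheta\|_{\Sigma^{-1}}\le d$. Hoeffding's inequality gives (5) with $\gamma=1+\sqrt{2\log T}$.

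In an adaptive environment, membership of a round in $\Psi_j$ is decided before its value is revealed, and the noise is conditionally $\frac12$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011), with regularization $1/d$, states that with probability at least $1-T^{-4}$,
$$\|\hat\vartheta_{j,s}-\vartheta\|_{\Sigma_{j,s}}\le1+\tfrac12\sqrt{\log\det(d\,\Sigma_{j,s})+8\log T}\qquad\text{for all }s.$$
The right-hand side is at most $1+2\sqrt{d\log(1+T)}$. The Cauchy–Schwarz inequality gives (5).

*Conclusion.* Outside an event of probability $2T^{-3}$, a round of depth $k$ satisfies $0\le e_t\le2\gamma2^{-k}+2/T$. So the rule is optimistic. This bound is at most $4\gamma2^{-k}$ for $k<J_0$, and at most $4\gamma/T$ for $k=J_0$. Every won round of depth $k<J_0$ belongs to $\Psi_{k+1}$. By (4),
$$D\le\sum_{k<J_0}16\gamma^24^{-k}\,\mathbb E|\Psi_{k+1}|+\frac{16\gamma^2}T+1=O(\gamma^2d\log^2T).$$
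Thus $D=O(d\log^3T)$ in the oblivious case and $D=O(d^2\log^3T)$ in the adaptive case. Theorem 9 concludes the proof. ∎

**Proof of Proposition 12.** Let $O_t=\mathbf 1\{Z_t\in\mathcal Z_0\}$. When $O_t=1$, bid $0$. This has no regret. It also reveals $M_t$, since the bidder either loses or learns that $M_t=0$. When $O_t=0$, bid through the proxy. In both cases, update the proxy with the monotone auction $(O_tx_t,O_tp_t)$.

Define $f_t$ from the true auction $A_t$, as in the proof of Theorem 7. It is linear in the auction, so (2) becomes
$$\sum_tO_tf_t(z)\le100J\Lambda/h\qquad\text{for every }z\notin\mathcal Z_0 .$$
The variable $O_t$ has mean $\alpha$ and is independent of the function $f_t$. Hence $\mathbb E\sum_tf_t(z)\le100J\Lambda/(\alpha h)$.

The rest of the proofs of Theorems 7 and 9, and the first two claims of Lemma 8, apply with the integrals over contexts restricted to the complement of $\mathcal Z_0$. ∎
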